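# Metric Learning from Lazy Crowds: Random Assignment Is Worth Exactly a Factor of Two

Claude

*Autonomous unpublished manuscript*

*for finite item sets, unquantized responses and unrestricted crowds*

## Abstract

Wang, So and Vinayak (2024) showed that, for generic items in $\mathbb R^d$, any Mahalanobis distance can explain the data when each user answers $m\le d$ preference comparisons. Their explanation lets a user's ideal point depend on the questions she receives. We determine how much of this impossibility survives when users are drawn independently from one unknown population, so that questions can be assigned at random.

For any finite, quadratically spanning item set and unquantized responses, the per-user budget needed to identify the metric for all populations drops from its fixed-design value $\ell$ to exactly $\lceil \ell/2\rceil$. For generic items, identification is therefore guaranteed if and only if $m>d/2$. Below the threshold, we construct populations with Cauchy tails that hide the metric from every adaptive learner.

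The threshold also governs estimation from lighter-tailed populations. We find the minimax error for every budget, under a bound on any one moment and a small fraction of corrupt users, up to constants depending on the items, the budget and the moment. Finally, for $n\gg d^4$ Gaussian items and $m\le d/4$, we show that the largest change of metric that a normalized population can hide lies between $n^{-5}(2n)^{-2m}$ and $n^{13}(2d/n)^{2m}$ with high probability.

## 1 Introduction

Picture a movie site that asks each visitor to choose between a few pairs of films. In the ideal point model (Coombs, 1950), a visitor picks the film closer to her unobserved favorite. All visitors measure closeness by the same unknown metric, which the site would like to learn.

Wang, So and Vinayak (2024) found an obstruction. If the items are generic points of $\mathbb R^d$ and nobody answers more than $d$ comparisons, then every Mahalanobis distance fits the data, however many users there are. To fit a wrong metric, their proof moves each user's ideal point by an amount that depends on her questions.

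A site that hands out questions at random has grounds to reject such a fit, since users who received different questions still come from the same population. If that population has a mean, averaging unquantized responses turns the crowd into a single user, and one comparison each suffices. But this needs an assumption on the users, and averages are fragile. This leads to the question:

> *How much of the impossibility theorem survives when users are drawn independently from one unknown population?*

**Contributions.** Our item sets are finite and quadratically span $\mathbb R^d$. Our positive results use unquantized responses. Our negative results also cover binary and noisy responses generated from them.

1. We show that, in the worst case over populations, $m$ randomly assigned comparisons reveal exactly the same linear functionals of the metric as $2m$ comparisons in a fixed design. For generic items, the impossibility persists up to $m=\lfloor d/2\rfloor$ and no further (Section 3).
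2. We find the minimax error as a function of the number of users and the corruption rate. It has three phases in $m$. For example, with generic items, bounded second moments and many users, a corrupt fraction $\eta$ costs order $\sqrt\eta$ if $m\le d/2$, order $\eta$ if $d/2<m\le d$, and nothing if $m>d$ (Section 4).
3. For Gaussian items and $m\le d/4$, we bound from both sides how much of the metric can be hidden (Section 5).

### 1.1 Related work

Xu and Davenport (2020) introduced the joint estimation of a metric and an ideal point, and Canal et al. (2022) extended it to many users. Wang et al. (2024) proved the impossibility theorem above and circumvented it for items lying on unions of subspaces. Robust recovery is among the open problems in So (2024). For a different target, the average utility of a Bradley–Terry population, Aiyer and Shao (2026) determine how many repeated comparisons are needed.

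The closest earlier work is in probability. Simons (1977) showed that the expectation of a sum of two random variables, when defined, is determined by their marginals, and that this fails for three. Chen and Shepp (1983) found centered Cauchy variables with an off-center Cauchy sum. Puccetti et al. (2019) determined which constants a sum of standard Cauchy variables can equal. Whitmeyer (2026) proved that marginals of dimension $\lceil N/2\rceil$ are necessary and sufficient to determine the expectation of a sum of $N$ variables.

The factor of two is thus known for a single sum, and the easy half of our Theorem 1 is the same splitting argument. The lower bound needs more. A user's responses to all $\binom n2$ pairs of $n$ items lie in a $d$-dimensional affine space, so they obey many overlapping linear identities almost surely. An example for one identity does not control a questionnaire that mixes pairs from several. Our construction handles all the identities at once, for an arbitrary configuration. It also has the critical tail decay, which is what makes the minimax rates sharp.

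Among our tools, skewed multivariate Cauchy laws are classical (Samorodnitsky and Taqqu, 1994), as are clipped means and the two-point argument under contamination (Huber, 1964; Chen et al., 2018). Signed measures with prescribed marginals on a product space appear in Gladkov et al. (2022). Lemma C.1 is a quantitative version on a subspace.

## 2 Preliminaries

**The ideal point model.** Let $\mathcal X\subset\mathbb R^d$ have $n$ items, and let $\mathcal E$ be the set of pairs, each with a fixed orientation. For $e=(x,x')$, write $\delta_e=x-x'$ and $\Delta_e=xx^\top-x'x'^\top$. Given a positive-definite $M\in\mathrm{Sym}(\mathbb R^d)$, a user with ideal point $u$ has the unquantized response
$$\psi_e=\|x-u\|_M^2-\|x'-u\|_M^2=\langle\Delta_e,M\rangle+\langle\delta_e,v\rangle,\qquad v=-2Mu .$$
This parametrization is due to Canal et al. (2022). We put $\Psi=\max_e|\psi_e|$.

We use two notions from Wang et al. (2024). The set $\mathcal X$ *quadratically spans* $\mathbb R^d$ if the vectors $\Delta_e\oplus\delta_e$ span $\mathrm{Sym}(\mathbb R^d)\oplus\mathbb R^d$. No budget suffices without this, so we assume it throughout. The set has *generic pairwise relations* if the $\delta_e$ of every forest with at most $d$ edges are linearly independent. Almost every finite set does.

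**Relations.** For $c\in\mathbb R^{\mathcal E}$, write $\Delta(c)=\sum_ec_e\Delta_e$. Call $c$ a *relation* if $\sum_ec_e\delta_e=0$. Its *length* is its number of nonzero entries. A relation cancels the ideal point:
$$\sum_ec_e\psi_e=\langle\Delta(c),M\rangle\qquad\text{for every user.}\tag{1}$$

**Definition 1.** Let $N_j$ be the space of $A\in\mathrm{Sym}(\mathbb R^d)$ with $\langle\Delta(c),A\rangle=0$ for all relations $c$ of length at most $j$. The *fixed-design budget* of $\mathcal X$ is $\ell=\min\{j:N_j=\{0\}\}$.

By linear duality, $A\in N_m$ if and only if for every $S\subset\mathcal E$ with $|S|\le m$ there is $w_S\in\mathbb R^d$ with
$$\langle\delta_e,w_S\rangle=\langle\Delta_e,A\rangle\qquad(e\in S).\tag{2}$$
So $N_m$ consists of the changes of metric that can always be absorbed by moving ideal points in a question-dependent way.

Quadratic spanning makes every symmetric matrix equal to $\Delta(c)$ for some relation $c$. Relations are spanned by those of length at most $d+1$, so $\ell\le d+1$. The theorem of Wang et al. says that $N_d=\mathrm{Sym}(\mathbb R^d)$ under generic pairwise relations. In that case $\ell=d+1$.

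**Definition 2.** A *crowd* is a probability law $\mu$ for the ideal point, and an *instance* is a pair $(M,\mu)$. Two instances are *$m$-indistinguishable* if $(\psi_e)_{e\in S}$ has the same law under both whenever $|S|\le m$.

**Adaptivity.** A *questionnaire* asks $m$ pairs, each a measurable function of the user's earlier answers. It partitions the answer space $\mathbb R^m$ into sets $E_{e_1,\dots,e_m}$ according to the pairs asked. The answers have law
$$\sum_{e_1,\dots,e_m}\mathrm{Law}(\psi_{e_1},\dots,\psi_{e_m})\big|_{E_{e_1,\dots,e_m}}.\tag{3}$$
Hence $m$-indistinguishable instances give identically distributed data to every learner, even a randomized one that adapts within and across users. The same holds if each response first passes through a fixed channel, such as the sign or a logistic link.

## 3 An impossibility result for random crowds

The next theorem describes exactly which metrics can be confused.

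**Theorem 1.** *Let $m\ge1$.*

*(a) If $(M,\mu)$ and $(M',\mu')$ are $m$-indistinguishable, then $M-M'\in N_{2m}$.*

*(b) Let $\mathcal B$ be a bounded set of positive-definite matrices whose differences lie in $N_{2m}$. There are crowds $\mu_M$ such that the instances $(M,\mu_M)$, $M\in\mathcal B$, are pairwise $m$-indistinguishable. Each satisfies $\mu_M(\|u\|>R)=O(1/R)$.*

**Corollary 2.** *The metric is identifiable for all crowds if and only if $m\ge\ell/2$. Under generic pairwise relations, this means $m>d/2$. For such items and $m\le d/2$, any bounded set of metrics can be made to generate one and the same law of data.*

Appendix A contains the proof. Here is the idea of (b). Questionnaires see the characteristic function of $v$ only on the subspaces spanned by at most $m$ of the $\delta_e$. On their union, changing the metric by $A\in N_{2m}$ amounts to multiplying by a phase $e^{i\varphi}$. The function $\varphi$ is linear on each subspace, but in general not globally linear, so no translation of the crowd undoes it. We write $\varphi$ as a sum of smooth homogeneous functions on quotients of $\mathbb R^d$, and cancel each with an independent skewed Cauchy vector.

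Neither the boundedness of $\mathcal B$ nor the tail decay can be improved. The following adapts observations of Puccetti et al. (2019, Propositions 2.4 and 3.1).

**Proposition 3.** *Fix $(M,\mu)$. The metrics of the instances that are $1$-indistinguishable from it form a bounded set. This set is $\{M\}$ if $\liminf_{R\to\infty}R\,\mu(\|u\|>R)=0$.*

## 4 Recovery from finitely many users

Proposition 3 might suggest that the threshold matters only for crowds without a mean. In fact, it also determines the error of estimation from lighter-tailed crowds.

Suppose $K$ users arrive in turn. The learner picks each questionnaire using the history and private randomness. Independently with probability $\eta$, a user is *corrupt*: she sees her questionnaire and answers arbitrarily. Otherwise she is a fresh draw from $\mu$ and gives unquantized responses.

Let $\mathcal M=\{M:I\preceq M\preceq3I\}$, and consider all instances with $M\in\mathcal M$ and $\mathbb E\|u\|^p\le1$. The *minimax error* is the infimum of those $\varepsilon$ for which some learner guarantees $\Pr(\|\hat M-M\|_F>\varepsilon)\le1/4$, for all such instances and all corrupt behavior.

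**Theorem 4.** *Fix $\mathcal X$, $m\ge1$ and $p\in(0,\infty)$, and put $\kappa=\eta+1/K$. There are $K_0$ and $\eta_0>0$ such that, for $K\ge K_0$ and $0\le\eta\le\eta_0$, the minimax error has the following order. All constants depend only on $\mathcal X$, $m$ and $p$.*

| Budget | $p<1$ | $p=1$ | $p>1$ |
|---|---|---|---|
| $m<\ell/2$ | $1$ | $1/\log(1/\kappa)$ | $K^{-1/2}+\kappa^{1-1/p}$ |
| $\ell/2\le m<\ell$ | $K^{-1/2}+\eta$ | $K^{-1/2}+\eta$ | $K^{-1/2}+\eta$ |
| $m\ge\ell$ | $0$ | $0$ | $0$ |

Appendix B contains the proof. In the last row, one user can report a whole relation. In the middle row, two groups each report half of it, and the learner estimates the shift between two distributions. In the first row, clipped averages of single comparisons are already rate-optimal. For generic items, the rate is therefore the same for every budget from $1$ to $\lfloor d/2\rfloor$.

## 5 How much of the metric can be hidden

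The constants in Theorem 4 conceal the gain from increasing $m$ below the threshold. We now quantify that gain for crowds normalized only by their median radius.

**Definition 3.** The *ambiguity* $a_m(\mathcal X)$ is the supremum of $\|M-M'\|_F$ over $m$-indistinguishable instances such that $M,M'\in\mathcal M$ and both crowds give mass at least $1/2$ to the unit ball.

**Theorem 5.** *Let $d\ge4$, and let $\mathcal X$ consist of $n$ independent standard Gaussian vectors. With probability at least $1-Cd^4/n$, where $C$ is an absolute constant,*
$$n^{-5}(2n)^{-2m}\ \le\ a_m(\mathcal X)\ \le\ n^{13}(2d/n)^{2m}\qquad\text{for all }1\le m\le d/4 .$$
*On the same event, the upper bound holds for every $m\ge1$.*

Appendix C contains the proof. In the stated range, $a_m=n^{-(2+o(1))m}$ when $m\to\infty$ and $\log d=o(\log n)$. Each further comparison divides the ambiguity by roughly the number of pairs. The ambiguity is thus tiny well before the threshold. It nevertheless stays positive through $m=\lfloor d/2\rfloor$, as one sees by taking $\sigma$ small in (6) below. Beyond that it is zero.

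## 6 Further questions

Theorem 5 leaves a gap of $d^{O(m)}n^{O(1)}$ and gives no quantitative lower bound for $d/4<m\le d/2$. Our lower bounds apply to binary responses, but we have not determined the minimax error in that model.

## Appendix A: Proofs for Section 3

For a Euclidean space $E$, let $\mathcal H(E)$ be the space of odd real functions on $E$ that are positively homogeneous of degree one and smooth away from $0$. For a subspace $V\subset\mathbb R^d$, let $Q_V$ be the orthogonal projection onto $V^\perp$.

**Lemma A.1.** *Let $\mathcal W$ be a finite family of subspaces of $\mathbb R^d$ that contains $\{0\}$ and is closed under intersection. Let $U$ be its union, and let $\varphi:U\to\mathbb R$ be linear on each member. There are $g_V\in\mathcal H(V^\perp)$ with*
$$\varphi(t)=\sum_{V\in\mathcal W}g_V(Q_Vt)\qquad(t\in U).$$

*Proof.* For $V\in\mathcal W$, let $U_V$ be the union of the members containing $V$. Let $\lambda_V(t)=\varphi(t-Q_Vt)$, which is linear on $\mathbb R^d$. By downward induction on $V$, we choose $g_V$ so that
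$$\varphi(t)=\lambda_V(t)+\sum_{W\supseteq V}g_W(Q_Wt)\qquad(t\in U_V).\tag{4}$$
All sums run over members of $\mathcal W$. The case $V=\{0\}$ is the lemma.

Suppose (4) holds for all members strictly containing $V$. On $U_V$, define
$$r(t)=\varphi(t)-\lambda_V(t)-\sum_{W\supsetneq V}g_W(Q_Wt).$$
This function is odd and positively homogeneous. It is also invariant under translation by $V$. Indeed, $\varphi-\lambda_V$ is linear on each $W\supseteq V$ and vanishes on $V$, and each $Q_W$ in the sum annihilates $V$. So $r(t)=r(Q_Vt)$.

Let $\Sigma$ be the intersection of $U_V$ with the unit sphere of $V^\perp$, and let $t_0\in\Sigma$. We claim that near $t_0$, $r$ is the restriction of a smooth function.

Let $H$ be the smallest member containing both $V$ and $t_0$, so that $H\supsetneq V$. Let $O$ be an open neighborhood of $t_0$ that misses every member not containing $t_0$. A point of $U_V\cap O$ lies in a member containing $V$ and $t_0$, and so lies in $U_H$. By (4) for $H$,
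$$r(t)=\lambda_H(t)-\lambda_V(t)-\sum_{W\supsetneq V,\ W\not\supseteq H}g_W(Q_Wt)\qquad(t\in U_V\cap O).$$
By the minimality of $H$, no $W$ in this sum contains $t_0$. Hence $Q_Wt\neq0$ on $O$, and the right side is smooth on $O$. This proves the claim.

Since $\Sigma$ is compact, a partition of unity gives a smooth function on the unit sphere of $V^\perp$ that equals $r$ on $\Sigma$. Its odd part also equals $r$ there. Let $g_V$ be the homogeneous extension of that odd part, or $0$ if $\Sigma$ is empty. Then $g_V(Q_Vt)=r(t)$ on $U_V$, which is (4). ∎

**Lemma A.2.** *For each $k\ge1$ there is $\varepsilon_k>0$ with the following property. Suppose $g\in\mathcal H(\mathbb R^k)$ and its partial derivatives up to order $k+2$ are bounded by $\varepsilon_k$ on the unit sphere. Then $\exp(-\|t\|+ig(t))$ is the characteristic function of a density that is at most twice the standard Cauchy density on $\mathbb R^k$.*

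*Proof.* Call the bound on the derivatives $\varepsilon\le1$, and let $C$ denote constants depending only on $k$. Put $b(t)=e^{-\|t\|}(e^{ig(t)}-1)$. Homogeneity and the Leibniz rule give
$$|\partial^\alpha b(t)|\le C\varepsilon\|t\|^{1-|\alpha|}e^{-\|t\|/2}\qquad(t\ne0,\ |\alpha|\le k+2).$$
Let $\check b$ be the inverse Fourier transform of $b$. It is real because $b(-t)=\overline{b(t)}$, and $|\check b|\le C\varepsilon$.

Fix $x$ with $\|x\|\ge1$. Take a smooth cutoff $\chi$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. The part $\chi(\|x\|t)b(t)$ has $L^1$ norm at most $C\varepsilon\|x\|^{-k-1}$. The remaining part of $b$ is supported on $\|t\|\ge1/\|x\|$, where its derivatives of order $k+2$ are at most $C\varepsilon\|t\|^{-k-1}$. Integrating by parts $k+2$ times in the direction of $x$ bounds its contribution to $\check b(x)$ by
$$C\varepsilon\|x\|^{-k-2}\int_{\|t\|\ge1/\|x\|}\|t\|^{-k-1}\,dt\le C\varepsilon\|x\|^{-k-1}.$$

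The standard Cauchy density $q$ is proportional to $(1+\|x\|^2)^{-(k+1)/2}$ and has characteristic function $e^{-\|t\|}$. For small $\varepsilon$ we have shown that $|\check b|\le q$. So $0\le q+\check b\le2q$. By Fourier inversion, $q+\check b$ has transform $e^{-\|t\|+ig(t)}$, which equals $1$ at the origin. ∎

**Proof of Theorem 1(a).** Let $c$ be a relation of length at most $2m$. Split its support into disjoint sets $S,T$ of size at most $m$, and put
$$Y=\sum_{e\in S}c_e\psi_e,\qquad Y'=-\sum_{e\in T}c_e\psi_e,\qquad\theta=\langle\Delta(c),M\rangle.\tag{5}$$
By (1), $Y=Y'+\theta$. No probability law on $\mathbb R$ is invariant under a nonzero translation, so the laws of $Y$ and $Y'$ determine $\theta$. Each of these laws is shared by the two instances. Hence $\langle\Delta(c),M-M'\rangle=0$. ∎

**Proof of Theorem 1(b).** Let $\mathcal W$ consist of the subspaces $\mathrm{span}\{\delta_e:e\in S\}$ with $|S|\le m$, together with their intersections. For $A\in N_{2m}$, define $\varphi_A$ on their union $U$ by
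$$\varphi_A\Big(\sum_ec_e\delta_e\Big)=\langle\Delta(c),A\rangle\qquad\text{whenever }|\mathrm{supp}\,c|\le m .$$
Two such representations of one point differ by a relation of length at most $2m$. So $\varphi_A$ is well defined, and it is linear on each member of $\mathcal W$.

Apply Lemma A.1 to a basis of $N_{2m}$ and extend linearly. This gives functions $g_{A,V}$, linear in $A$, with $\varphi_A=\sum_Vg_{A,V}\circ Q_V$ on $U$.

By Lemma A.2, there is $\varepsilon_0>0$ such that, for $\|A\|_F\le\varepsilon_0$, each $\exp(-\|t\|-ig_{A,V}(t))$ is the characteristic function of a random vector in $V^\perp$. If $V^\perp=\{0\}$, take the zero vector. Let $Z_A$ be the sum of these vectors, taken independent. With $h(t)=\sum_V\|Q_Vt\|$, we get
$$\mathbb E\,e^{i\langle t,Z_A\rangle}=e^{-h(t)-i\varphi_A(t)}\quad(t\in U),\qquad\Pr(\|Z_A\|>R)\le C_0/R\quad(R>0).$$
Here $C_0\ge1$ does not depend on $A$.

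Fix $M_0\in\mathcal B$, and choose $\sigma>0$ with $\|M-M_0\|_F\le\sigma\varepsilon_0$ for all $M\in\mathcal B$. Let $\mu_M$ be the law of $u=-\frac12M^{-1}v$, where
$$v=\sigma Z_{(M-M_0)/\sigma}.\tag{6}$$
If $|\mathrm{supp}\,c|\le m$ and $t=\sum_ec_e\delta_e$, then
$$\mathbb E\exp\Big(i\sum_ec_e\psi_e\Big)=e^{i\langle\Delta(c),M\rangle-\sigma h(t)-i\varphi_{M-M_0}(t)}=e^{i\langle\Delta(c),M_0\rangle-\sigma h(t)}.$$
So the joint characteristic function of any $m$ responses does not depend on $M$. ∎

**Proof of Proposition 3.** Let $[z]_R$ denote $z$ clipped to $[-R,R]$. For a relation $c$ and $\theta=\langle\Delta(c),M\rangle$, equation (1) gives $\sum_ec_e[\psi_e]_R=\theta$ on $\{\Psi\le R\}$. Therefore
$$\Big|\theta-\sum_ec_e\,\mathbb E[\psi_e]_R\Big|\le(|\theta|+\|c\|_1R)\Pr(\Psi>R).\tag{7}$$

Use primes for a $1$-indistinguishable instance. A union bound gives $\Pr'(\Psi>R)\le|\mathcal E|\Pr(\Psi>R)$. Choose $R$ so that the right side is below $1$. Then $\Pr'(\Psi\le R)>0$, so $|\theta'|\le\|c\|_1R$. The matrices $\Delta(c)$ span $\mathrm{Sym}(\mathbb R^d)$, so $M'$ is confined to a bounded set.

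Since $\Psi\le C(1+\|u\|)$, the tail condition gives a sequence $R\to\infty$ along which $R\Pr(\Psi>R)\to0$. The clipped means agree in the two instances. Applying (7) to both yields $\theta=\theta'$ for every relation, so $M=M'$. ∎

## Appendix B: Proof of Theorem 4

Constants in this appendix depend only on $\mathcal X$, $m$ and $p$.

### B.1 Upper bounds

Choose $D=d(d+1)/2$ relations of length at most $\ell$ whose matrices $\Delta(c)$ form a basis of $\mathrm{Sym}(\mathbb R^d)$. It suffices to estimate each $\theta=\langle\Delta(c),M\rangle$ from $\lfloor K/D\rfloor$ users, with failure probability at most $1/(4D)$. Throughout the class, $|\theta|\le C$ and $\mathbb E\Psi^p\le C$.

**Case $m\ge\ell$.** Ask every user all pairs in the support of $c$. By (1), each honest user reveals $\theta$. For $\eta\le1/4$ and large $K$, the median is exact with the required probability.

**Case $\ell/2\le m<\ell$.** Let half of the users report $Y$ and half report $Y'$, as in (5). Let $\Phi$ be the distribution function of $Y'$, so that $Y$ has distribution function $\Phi(\cdot-\theta)$.

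Apply the Dvoretzky–Kiefer–Wolfowitz inequality, and apply Markov's inequality to the corrupt fraction. With the required probability, both empirical distribution functions are uniformly within $\xi=C(K^{-1/2}+\eta)$ of the true ones. Output any $\hat\theta$ with
$$\sup_z|\hat\Phi_Y(z)-\hat\Phi_{Y'}(z-\hat\theta)|\le2\xi .$$
On this event the true $\theta$ qualifies, and $\sup_z|\Phi(z-\theta)-\Phi(z-\hat\theta)|\le4\xi$.

Suppose $h=|\hat\theta-\theta|>0$. Then every interval $(z,z+h]$ has $\Phi$-mass at most $4\xi$. The moment bound gives an interval of constant length $L$ with mass at least $1/2$. So $1/2\le4\xi(L/h+1)$, and $h\le16L\xi$ once $\xi\le1/16$.

**Case $m<\ell/2$.** For $p<1$, output $2I$. Otherwise, divide the users evenly among the pairs in the support of $c$, and ask one pair each. Let $\hat\theta_R$ be the combination, with coefficients $c_e$, of the group averages of the answers clipped to $[-R,R]$. By (7), for $R\ge1$,
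$$\mathbb E|\hat\theta_R-\theta|\le C\Big(R\Pr(\Psi>R)+\eta R+\sqrt{\mathbb E[\min(\Psi,R)^2]/K}\Big).$$

For $p>1$, take $R=\kappa^{-1/p}$. Since $\mathbb E[\min(\Psi,R)^2]\le CR^{\max(2-p,0)}$, the right side is $O(\kappa^{1-1/p}+K^{-1/2})$.

For $p=1$, average $\hat\theta_{2^j}$ over $1\le j\le J=\lfloor\frac14\log_2(1/\kappa)\rfloor$. Since $\sum_j2^j\Pr(\Psi>2^j)\le2\,\mathbb E\Psi$, the expected error is $O(1/J+2^J\sqrt\kappa)=O(1/J)$.

Markov's inequality completes both cases.

### B.2 Lower bounds

If two instances in the class can produce data laws at total variation distance below $1/2$, the minimax error is at least $\|M-M'\|_F/2$. We also use the following standard device.

*Masking.* Suppose that for every questionnaire, the laws $P,P'$ of an honest user's answers are at total variation distance $\tau\le\eta$. Let corrupt users answer according to the probability laws $Q,Q'$ defined by
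$$\eta Q=(1-\eta)(P'-P)_++\big(\eta-(1-\eta)\tau\big)P,$$
$$\eta Q'=(1-\eta)(P-P')_++\big(\eta-(1-\eta)\tau\big)P.$$
Then $(1-\eta)P+\eta Q=(1-\eta)P'+\eta Q'$, so the data laws coincide.

**The bound $K^{-1/2}+\eta$ for $m<\ell$.** Take $A\in N_m$ with $\|A\|_F=1$. Let $M=2I$ and $M'=2I+\varepsilon A$, with $\varepsilon\le1$. Under both, let $v\sim\mathcal N(0,\sigma^2I)$. Since $\|u\|\le\|v\|/2$, a small constant $\sigma$ meets the moment bound.

By (2), on any $m$ pairs the change of metric acts as a shift of $v$ by $\varepsilon w_S$. The two laws of these responses therefore have squared Hellinger distance $O(\varepsilon^2)$. Summing over the at most $|\mathcal E|^m$ terms of (3) gives the same bound for every questionnaire.

If corrupt users behave honestly, conditioning on the history shows that the two data laws have Hellinger affinity at least $(1-C\varepsilon^2)^K$. So we may take $\varepsilon$ to be a small multiple of $K^{-1/2}$. Alternatively, the per-user total variation distance is $O(\varepsilon)$, so masking allows $\varepsilon$ to be a small multiple of $\eta$.

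**The remaining bounds for $m<\ell/2$.** Take $A\in N_{2m}$ with $\|A\|_F=1$. By (6), the instances
$$M=2I,\quad v=\sigma Z_0\qquad\text{and}\qquad M'=2I+\sigma\varepsilon_0A,\quad v=\sigma Z_{\varepsilon_0A}$$
are $m$-indistinguishable. In each, replace $Z$ by $Z\mathbf 1\{\|Z\|\le R\}$, where $R=10C_0/\kappa$. This changes a user with probability at most $\kappa/10$.

Integrating the tail bound shows that the truncated $Z$ has $p$-th moment $O(1)$ for $p<1$, $O(\log R)$ for $p=1$, and $O(R^{p-1})$ for $p>1$. Both truncated instances therefore lie in the class if $\sigma$ is a small multiple of
$$1,\qquad1/\log(1/\kappa),\qquad\kappa^{1-1/p},$$
respectively.

If $\eta\le1/K$, let corrupt users behave honestly. Each data law is within $K\kappa/10\le1/5$ of the common untruncated law, so the two are within $2/5$ of each other. If $\eta>1/K$, the per-user laws are within $\kappa/5\le\eta$ of each other, and masking applies. In both cases the minimax error is at least $\sigma\varepsilon_0/2$. ∎

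## Appendix C: Proof of Theorem 5

In this appendix, $S$ and $T$ denote sets of item indices, and $\pi_Sv=(\langle x_i,v\rangle)_{i\in S}$. For signed measures, $\|\cdot\|$ is the total variation norm and $\pi_S$ acts by pushforward. A family of signed measures $f_S$ on $\mathbb R^S$ is *compatible* if $f_T$ is the marginal of $f_S$ whenever $T\subset S$.

### C.1 An extension lemma

**Lemma C.1.** *Suppose every set of at most $2s$ of the vectors $x_1,\dots,x_n$ is linearly independent. Let $(f_S)_{|S|\le s}$ be compatible, with $\|f_S\|\le1$. Then there is a signed measure $\zeta$ on $\mathbb R^d$ with $\pi_S\zeta=f_S$ for all $|S|\le s$ and $\|\zeta\|\le6(2n)^s$.*

*Proof.* Let $f$ be a signed measure on $\mathbb R^S$, and let $\gamma$ be the standard Gaussian law on $\ker\pi_S$. Define the *lift* $\Lambda_S^Lf$ as the image of $f\otimes\gamma$ under $(z,g)\mapsto\pi_S^+z+Lg$, where $\pi_S^+$ is the pseudoinverse. Then $\pi_S\Lambda_S^Lf=f$ and $\|\Lambda_S^Lf\|\le\|f\|$. We claim that, for $|S|,|T|\le s$,
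$$\limsup_{L\to\infty}\|\pi_T\Lambda_S^Lf\|\le\|\text{marginal of }f\text{ on }S\cap T\|.\tag{8}$$

The items in $S\cup T$ are linearly independent. So, given $z$, the coordinates in $T\setminus S$ have law $\mathcal N(Bz,L^2\Gamma)$ for a fixed matrix $B$ and a fixed nonsingular $\Gamma$. For each $z$, the distance from this law to $\mathcal N(0,L^2\Gamma)$ tends to zero. By dominated convergence, $\pi_T\Lambda_S^Lf$ differs by $o(1)$ in norm from the product of the marginal with $\mathcal N(0,L^2\Gamma)$. This proves (8).

Define $b_k=1+\sum_{i<k}\binom ki b_i$. We show by induction on $j\le s$ that, for every $\xi>0$, some $\zeta$ has residuals $r_T=f_T-\pi_T\zeta$ satisfying:

- $\|r_T\|\le\xi$ for $|T|\le j$;
- $\|r_T\|\le1+\sum_{i\le j}\binom{|T|}ib_i+\xi$ for $j<|T|\le s$;
- $\|\zeta\|\le\sum_{i\le j}\binom nib_i+\xi$.

For $j=-1$, take $\zeta=0$. For the inductive step, start from stage $j-1$ with tolerance $\xi'$. The residuals are compatible, and $\|r_S\|\le b_j+\xi'$ for $|S|=j$. Add $\sum_{|S|=j}\Lambda_S^Lr_S$ to $\zeta$.

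Consider the effect of the term $S$ on $r_T$. If $S=T$, it cancels the old residual exactly. If $S\subsetneq T$, its norm is at most $b_j+\xi'$. If $S\not\subset T$, then $|S\cap T|<j$, so by (8) its norm is at most $2\xi'$ for large $L$. Taking $\xi'$ small and then $L$ large completes the step.

We have $b_0=1$ and $b_1=2$. For $k\ge2$, induction gives $b_k\le1+(\sqrt e-1)2^kk!\le2^kk!$. Hence $\sum_{i\le s}\binom nib_i\le2(2n)^s$.

Stage $s$ with $\xi=1/2$ thus gives a measure of norm at most $3(2n)^s$ whose residuals have norm at most $1/2$. Repeat the construction on the residuals and sum the geometric series. ∎

### C.2 Properties of Gaussian items

We may assume $n\ge Cd^4$ for a large $C$, since otherwise the theorem is vacuous. Almost surely, any $d$ items are linearly independent. With probability $1-O(d^4/n)$, the following also hold.

- **(G1)** $\|x_i\|\le n$ for all $i$.
- **(G2)** $\|\pi_S^+\|\le n^2$ whenever $|S|\le d/2$.
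- **(G3)** For every forest with $2d$ edges and every $v$, some edge has $|\langle\delta_e,v\rangle|\ge n^{-6}\|v\|$.
- **(G4)** $\mathcal X$ quadratically spans, and every symmetric $A$ equals $\Delta(c)$ for a relation with $\|c\|_1\le\|A\|_F$.

Markov's inequality and a union bound give (G1).

For (G2) and (G3), we use the following consequence of Halko et al. (2011, Proposition A.3). If $G$ is an $N\times k$ standard Gaussian matrix with $N\ge2k\ge4$, then
$$\Pr(\sigma_{\min}(G)\le t)\le(et)^{N/2}\qquad(0<t\le1/e).$$

For (G2), take $N=d$, $k=\lfloor d/2\rfloor$ and $t=n^{-2}$, with a union bound over at most $n^{d/2}$ sets. Smaller sets inherit the bound.

For (G3), let $B$ be the $2d\times n$ incidence matrix of the forest. Any edge differences $y$ are realized by vertex values of norm at most $2d\|y\|$, obtained by summing along paths from the roots. So $\sigma_{\min}(B)\ge1/(2d)$. The matrix with rows $\delta_e$ is distributed as $(BB^\top)^{1/2}G$, with $G$ of size $2d\times d$. Take $t=n^{-5}$, with a union bound over at most $n^{4d}$ forests. Then some edge has $|\langle\delta_e,v\rangle|\ge(2d)^{-3/2}n^{-5}\|v\|\ge n^{-6}\|v\|$.

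For (G4), let $y_i=(1,\ x_i,\ (x_ix_i^\top-I)/\sqrt2)\in\mathbb R\oplus\mathbb R^d\oplus\mathrm{Sym}(\mathbb R^d)$. Then $\mathbb E\,y_iy_i^\top=I$ and $\mathbb E\|y_i\|^4=O(d^4)$. Chebyshev's inequality in Frobenius norm gives $\frac1n\sum_iy_iy_i^\top\succeq I/2$ with probability $1-O(d^4/n)$. In particular, $\mathcal X$ quadratically spans.

On this event, the least-norm solution of $\sum_i\lambda_iy_i=(0,0,A/\sqrt2)$ has $\|\lambda\|_1\le\sqrt n\|\lambda\|_2\le\|A\|_F$. Since $\sum_i\lambda_i=0$, putting the coefficient $\lambda_i$ on the pair $(x_i,x_1)$ for each $i\ge2$ gives the required relation.

### C.3 The lower bound

Fix a symmetric $A$ with $\|A\|_F=1$. Let $s=2m\le d/2$ and $\varepsilon=n^{-5}(2n)^{-s}$. Put $M=2I$, $M'=2I-\varepsilon A$ and $a_i=\varepsilon x_i^\top Ax_i$.

Any $m$ pairs involve at most $s$ items. So it suffices to find laws $\nu,\nu'$ for $v$ such that $\pi_S\nu'$ is $\pi_S\nu$ translated by $a_S=(a_i)_{i\in S}$ whenever $|S|\le s$. Both laws must also give mass at least $1/2$ to $\{\|v\|\le2\}$, where $\|u\|\le1$.

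Let $\alpha=\mathcal N(0,I/(4d))$ and $\beta=\mathcal N(0,I/(4d^2))$. Comparing densities gives
$$\alpha\le(1+1/d)^{d/2}\,\alpha*\beta\le2\,\alpha*\beta .$$

Let $f_S$ be the translate of $\pi_S\beta$ by $a_S$, minus $\pi_S\beta$. This is a compatible family with total mass zero. By Pinsker's inequality, (G1) and (G2),
$$\|f_S\|\le2d\,\|\pi_S^+a_S\|\le2d^{3/2}n^4\varepsilon .$$
Lemma C.1 yields $\zeta$ with $\pi_S\zeta=f_S$ and $\|\zeta\|\le12d^{3/2}/n\le1/16$.

Define the probability measure
$$\omega=(1-2\|\zeta\|)\sum_{j\ge0}(2|\zeta|)^{*j}.$$
It has an atom of mass at least $7/8$ at the origin, and $|\zeta|*\omega\le\omega/2$. Set
$$\nu=\alpha*\beta*\omega,\qquad\nu'=\alpha*(\beta+\zeta)*\omega .$$

Since $|\alpha*\zeta*\omega|\le\frac12\alpha*\omega\le\nu$ and $\zeta$ has total mass zero, $\nu'$ is a probability measure. Since $\pi_S(\beta+\zeta)$ is $\pi_S\beta$ translated by $a_S$, the measure $\pi_S\nu'$ is the required translate of $\pi_S\nu$.

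Finally, $\alpha*\beta$ has second moment at most $1/2$, so $\nu(\|v\|\le2)\ge(7/8)^2>3/4$. As $\|\nu'-\nu\|\le1/16$, we also have $\nu'(\|v\|\le2)>1/2$. Hence $a_m(\mathcal X)\ge\varepsilon$.

### C.4 The upper bound

Take two instances as in Definition 3, with $M\ne M'$. For a user, let $w$ be the fraction of pairs with $|\psi_e|\le n^3$. By (G1), $|\langle\Delta_e,M\rangle|\le3n^2$ and $\|\delta_e\|\le2n$. So $w=1$ whenever $\|u\|\le1$, and $\mathbb E\,w^{m-1}\ge1/2$.

Put $R=n^{11}$. We claim that, under either instance,
$$\Psi>R\quad\Longrightarrow\quad w\le(2d/n)^2.\tag{9}$$
Suppose the pairs counted by $w$ contain a forest with $2d$ edges. On that forest $|\langle\delta_e,v\rangle|\le2n^3$. Then (G3) gives $\|v\|\le2n^9$, and so $\Psi\le R$. Otherwise, the graph of these pairs has rank at most $2d-1$, and hence at most $\binom{2d}2$ edges. This proves (9).

By (G4), choose a relation with $\Delta(c)=(M-M')/\|M-M'\|_F$ and $\|c\|_1\le1$. Let $\theta=\langle\Delta(c),M\rangle$ and $\theta'=\langle\Delta(c),M'\rangle$. Both are at most $3\sqrt d\le R$ in absolute value.

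Under the first instance, $H=\sum_ec_e[\psi_e]_R$ equals $\theta$ on $\{\Psi\le R\}$, and $|H-\theta|\le2R$ always. By (9),
$$\big|\mathbb E[w^{m-1}H]-\theta\,\mathbb E\,w^{m-1}\big|\le2R\,(2d/n)^{2m-2}.$$
The same bound holds with $\theta'$ under the second instance.

Expanding $w^{m-1}$ expresses both $w^{m-1}$ and $w^{m-1}H$ as linear combinations of bounded functions of at most $m$ responses. Their expectations therefore agree in the two instances. Subtracting the two bounds gives
$$\|M-M'\|_F=\theta-\theta'\le8R\,(2d/n)^{2m-2}\le n^{13}(2d/n)^{2m}.\qquad∎$$

## References

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

G. Canal, B. Mason, R. K. Vinayak and R. Nowak. One for all: Simultaneous metric and preference learning over multiple users. *NeurIPS*, 2022.

M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46, 2018.

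R. Chen and L. A. Shepp. On the sum of symmetric random variables. *The American Statistician*, 37, 1983.

C. H. Coombs. Psychological scaling without a unit of measurement. *Psychological Review*, 57, 1950.

N. A. Gladkov, A. V. Kolesnikov and A. P. Zimin. The multistochastic Monge–Kantorovich problem. *Journal of Mathematical Analysis and Applications*, 506, 2022.

N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

G. Puccetti, P. Rigo, B. Wang and R. Wang. Centers of probability measures without the mean. *Journal of Theoretical Probability*, 32, 2019. arXiv:1704.02660.

G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

G. Simons. An unexpected expectation. *Annals of Probability*, 5, 1977.

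G. So. Metric learning from lazy, opinionated crowds. Talk at MIT, March 7, 2024.

Z. Wang, G. So and R. K. Vinayak. Metric learning from limited pairwise preference comparisons. *UAI*, 2024. arXiv:2403.19629.

M. Whitmeyer. What to expect when you're expecting. arXiv:2606.30400, 2026.

A. Xu and M. Davenport. Simultaneous preference and metric learning from paired comparisons. *NeurIPS*, 2020.
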